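\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sn}{\mathbb S_n}

\title{A short proof of the Bernstein--von Mises theorem for\\
Bayesian two-step estimation in differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function is often specified through ordinary differential equations that
involve an unknown parameter $\theta$ and cannot be solved explicitly. The Bayesian
two-step method draws a spline from a conjugate posterior and maps it to the value of
$\theta$ that best explains its derivative. The Bernstein--von Mises theorem of Bhaumik
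and Ghosal states that the induced posterior of $\sqrt n(\theta-\theta_0)$ is
asymptotically normal in total variation, even if the model is misspecified. We give a
short proof of this theorem. The nonlinear parameter of a spline is exactly an affine
function of a slightly displaced spline, and one change of variables shows that the
displacement has a negligible effect on the posterior. The argument needs only three
derivatives of the true mean function instead of five, and it also covers unknown
variance and correlated responses.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider noisy measurements $Y=f_\theta(t)+\varepsilon$ of a curve in $\R^d$ which obeys
the ordinary differential equations (ODEs)
\begin{equation}\label{ode}
f_\theta'(t)=F(t,f_\theta(t),\theta),\qquad t\in[0,1].
\end{equation}
The vector field $F$ is given, and the aim is inference on
$\theta\in\Theta\subset\R^p$. In the basic model of an epidemic, for example, the
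susceptible and infected fractions satisfy $f_1'=-\theta_1f_1f_2$ and
$f_2'=\theta_1f_1f_2-\theta_2f_2$. Even for this system, each evaluation of the
likelihood calls for a numerical integration.

\citet{varah} avoided the integration by fitting a spline to the data and then choosing
$\theta$ to match the two sides of \eqref{ode}. \citet{brunel} measured the mismatch by a
weighted integral. He showed that, if the weight vanishes at the end points, the estimator
is approximately a smooth linear functional of the fitted curve and so converges at the
rate $n^{-1/2}$. \citet{gk} obtained this rate with a kernel smoother.

\citet{bg} applied the matching step to posterior draws of the spline. Their main result,
Theorem 2 of that paper, is a Bernstein--von Mises theorem in total variation. The method
was later developed for higher order equations \citep{bghigh}, for matching against a
Runge--Kutta solution \citep{bgeff} and for partial differential equations \citep{bsg}.
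The proof in \citet{bg} expands the estimating equation term by term. It rests on four
lemmas, which concern the uniform bias of the spline and its derivative, their uniform
posterior fluctuations, the consistency of $\theta$, and the mean and covariance
eigenvalues of the linear term. It then replaces $\theta$ by the linear term. That
replacement needs a further argument in total variation; see Remark~\ref{rem:tv}.

For general smooth functionals, \citet{cr} obtained weak convergence of the posterior by
shifting the parameter in a fixed direction, and \citet{rosa} used vector fields and
Stein's method to control the bounded Lipschitz distance. \citet{bontemps} approximated in
total variation the posterior of a Gaussian regression of growing dimension by a normal
law centered at the least squares fit. Total variation between two images of one measure
has been studied by stratification \citep{dls} and by regularity estimates
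\citep{davydov,kz}.

In this paper we prove the theorem of \citet{bg} by moving the spline. Write the parameter
of a curve $f$ as $\psi(f)=\theta_0+L(f-f_0)+r(f)$, where $L$ is the derivative of $\psi$
at the true curve $f_0$. If $M_n$ is a right inverse of $L$ with values in the spline
space, then
\[
\psi(f)-\theta_0=L\bigl(T(f)-f_0\bigr),\qquad\text{where } T(f)=f+M_nr(f).
\]
Affine functions of a Gaussian vector are Gaussian, so it is enough to see that $T$ nearly
preserves the posterior. This comes down to a $p\times p$ determinant and a ratio of two
normal densities. The remainder $r$ is controlled by the implicit function theorem and one
second moment calculation. We need no maximal inequality, no bound on the pointwise
variance of a spline or its derivative, and no eigenvalue bound for the approximating
covariance. Beyond calculus and elementary probability, we quote only Pinsker's inequality
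and the order of approximation by splines.

Several ingredients are borrowed. The linear term and the integration by parts behind it
are due to \citet{brunel}, and under misspecification to \citet{bg}. Our first step, which
discards the prior, is a simple case of the comparison in \citet{bontemps}; we carry it
out with a Kullback--Leibler divergence, as \citet{bg} do for the linear term. The density
attached to $T$ is the finite dimensional form of the one in the theory of nonlinear
shifts of Gaussian measures \citep{ramer}, and $T$ may be viewed as a nonlinear relative
of the shift in \citet{cr}.

Section 2 sets out the notation, the model and the prior. Section 3 states the main
results and Section 4 extends them to correlated responses. The theorems are proved in
Section 5 from two deterministic lemmas, which are proved in Section 6.

\section{Notation, model assumptions and prior specification}

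We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for
the $L^2$ and supremum norms on $[0,1]$. Let $\HH$ be the Banach space of absolutely
continuous $g:[0,1]\to\R^d$ with finite norm $\|g\|_\HH=\|g\|_2+\|g'\|_2$. Note that
$\|g\|_\infty\le\|g\|_\HH$. Fr\'echet derivatives are denoted by $D$, and partial
derivatives of functions of $(t,y,\theta)$ by subscripts. The relations $a_n\lesssim b_n$
and $a_n\ll b_n$ mean $a_n=O(b_n)$ and $a_n=o(b_n)$. For probability measures,
$\|P-Q\|_{TV}=\sup_{\mathcal B}|P(\mathcal B)-Q(\mathcal B)|$. This distance does not
increase when the same measurable map is applied to both measures. Pinsker's inequality
says that $2\|P-Q\|_{TV}^2\le\int\log(dP/dQ)\,dP$.

The data are
\[
Y_i=f_0(x_i)+\varepsilon_i\in\R^d,\qquad i=1,\dots,n,
\]
where $f_0\in C^m([0,1])$ need not solve \eqref{ode}. The coordinates $\varepsilon_{i,j}$
are independent with a common law $P_0$, not necessarily normal, of mean zero and variance
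$\sigma_0^2\in(0,\infty)$. Let $Y_{,j}=(Y_{1,j},\dots,Y_{n,j})^T$. The design points
$x_i\in[0,1]$ are deterministic, and their empirical distribution function $Q_n$ satisfies
\begin{equation}\label{design}
\sup_{t\in[0,1]}|Q_n(t)-t|=o(k_n^{-1}),
\end{equation}
where $k_n$ is the number of knot intervals.

Let $N(t)$ be the vector of the $k_n+m-1$ B-splines of order $m$ with interior knots
$l/k_n$, $0<l<k_n$, and let $X_n$ be the matrix with rows $N(x_i)^T$. The curves
$f=(\beta_1^TN,\dots,\beta_d^TN)^T$ form a space $\Sn$ of dimension $K_n=d(k_n+m-1)$. The
working model has a mean $f\in\Sn$ and independent $N(0,\sigma^2)$ errors. The coefficient
vectors receive independent priors
\begin{equation}\label{prior}
\beta_j\sim N\bigl(0,nk_n^{-1}(X_n^TX_n)^{-1}\bigr),\qquad j=1,\dots,d.
\end{equation}
By conjugacy they are independent
$N(c_n^{-1}\hat\beta_j,c_n^{-1}\sigma^2(X_n^TX_n)^{-1})$ given the data, where
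$\hat\beta_j=(X_n^TX_n)^{-1}X_n^TY_{,j}$ and $c_n=1+\sigma^2k_n/n$.

We shall use this fact without coordinates. Put
$\langle g,h\rangle_n=n^{-1}\sum_ig(x_i)^Th(x_i)$ and $\|g\|_n^2=\langle g,g\rangle_n$,
with the same notation for the arrays $Y$ and $\varepsilon$. By Lemma~\ref{lem:spline},
this is an inner product on $\Sn$ for large $n$, and we consider only such $n$. Let $\pi_n$
be the orthogonal projection onto $\Sn$, so that $\hat f=\pi_nY$ is the spline with
coefficients $\hat\beta_j$. Since $n\|f\|_n^2=\sum_j\beta_j^TX_n^TX_n\beta_j$, the
posterior is the spherical normal law
\begin{equation}\label{post}
\Pi(f\in\cdot\,|Y)=N\bigl(c_n^{-1}\hat f,\;c_n^{-1}\sigma^2n^{-1}I\bigr)
\end{equation}
on the Euclidean space $(\Sn,\langle\cdot,\cdot\rangle_n)$.

Let $\Theta$ be compact and let $F$ be continuous on $[0,1]\times\R^d\times\Theta$. Fix a
continuous weight $w$ that is positive on $(0,1)$ and vanishes at $0$ and $1$. For
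$f\in\HH$ put
\[
R_f(\eta)=\Bigl\{\int_0^1|f'(t)-F(t,f(t),\eta)|^2w(t)\,dt\Bigr\}^{1/2},\qquad
\psi(f)\in\arg\min_{\eta\in\Theta}R_f(\eta),
\]
with ties broken in any measurable way. The target $\theta_0=\psi(f_0)$ is assumed to be an
interior point of $\Theta$. The posterior of $\theta$ is the law of $\psi(f)$ under
\eqref{post}.

\section{Main results}

Let $S(t,y,\theta)=F_\theta(t,y,\theta)^T\{f_0'(t)-F(t,f_0(t),\theta_0)\}$. With all
partial derivatives evaluated at $(t,f_0(t),\theta_0)$, define
\begin{align*}
J&=\int_0^1(F_\theta^TF_\theta-S_\theta)\,w\,dt,\\
\Gamma(h)&=\int_0^1\gamma(t)h(t)\,dt,\qquad
\gamma=-F_\theta^TF_y\,w-\frac{d}{dt}\bigl[F_\theta^Tw\bigr]+S_y\,w .
\end{align*}
We work under the following conditions.
\begin{itemize}
\item[(C1)] The derivatives $F_{yy\theta}$ and $F_{\theta\theta}$, together with the lower
order derivatives $F_y,F_\theta,F_{yy},F_{y\theta}$, are continuous for $t\in[0,1]$,
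$y\in\R^d$ and $\theta$ near $\theta_0$. The function
$t\mapsto F_\theta(t,f_0(t),\theta_0)^Tw(t)$ is absolutely continuous with square
integrable derivative.
\item[(C2)] The matrix $J$ is nonsingular, and
$\inf\{R_{f_0}(\eta):|\eta-\theta_0|\ge\epsilon\}>R_{f_0}(\theta_0)$ for every
$\epsilon>0$.
\item[(C3)] $m\ge3$ and $n^{1/(2m)}\ll k_n\ll n^{1/4}$.
\end{itemize}

\begin{theorem}\label{thm:lin}
Under (C1)--(C3) there are sets $E_n\subset\Sn$ with $\Pi(E_n^c|Y)=o_{P_0}(1)$ and
\[
\sup_{f\in E_n}\sqrt n\,\bigl|\psi(f)-\theta_0-J^{-1}\{\Gamma(f)-\Gamma(f_0)\}\bigr|\to0 .
\]
\end{theorem}

Let $A=J^{-1}\gamma$, a $p\times d$ matrix function with columns $A_{,j}$, and put
\[
G_{n,j}^T=\int_0^1A_{,j}(t)N(t)^Tdt,\qquad B_j=\int_0^1A_{,j}(t)A_{,j}(t)^Tdt .
\]
Then $J^{-1}\Gamma(f)=\sum_jG_{n,j}^T\beta_j$ for $f\in\Sn$. The main theorem is the
following.

\begin{theorem}\label{thm:bvm}
Let
\[
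\mu_n=\sqrt n\sum_{j=1}^dG_{n,j}^T(X_n^TX_n)^{-1}X_n^TY_{,j}-\sqrt n\,J^{-1}\Gamma(f_0),
\qquad
\Sigma_n=n\sum_{j=1}^dG_{n,j}^T(X_n^TX_n)^{-1}G_{n,j}.
\]
If (C1)--(C3) hold and $B_1+\dots+B_d$ is nonsingular, then for every $\sigma>0$,
\[
\bigl\|\Pi\bigl(\sqrt n(\theta-\theta_0)\in\cdot\,|Y\bigr)
-N(\mu_n,\sigma^2\Sigma_n)\bigr\|_{TV}=o_{P_0}(1).
\]
\end{theorem}

\begin{remark}
These statements contain Theorems 1 and 2 of \citet{bg}, where $m\ge5$,
$n^{1/(2m)}\ll k_n\ll n^{1/8}$, and each of the nonnegative definite matrices $B_j$ is
nonsingular. Condition (C1) spells out the regularity used there. The lower order
derivatives enter the Taylor expansions of that paper, and the condition on $F_\theta^Tw$
is what gives meaning to $\Gamma$ and $B_j$. The range (C3) appears in \citet{bghigh} for
the Runge--Kutta two-step method, whose criterion does not involve $f'$.
\end{remark}

\begin{remark}\label{rem:tv}
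Theorem~\ref{thm:bvm} does not follow from Theorem~\ref{thm:lin} and the normality of the
linear term alone. If $Z$ is standard normal, then $\lfloor nZ\rfloor/n$ is within $1/n$ of
$Z$, yet the two laws are at total variation distance one. The proof of Theorem 2 in the
arXiv version of \citet{bg} makes this reduction without further argument. The change of
variables in Section 5 justifies it.
\end{remark}

With a prior on $\sigma$, the true variance takes the place of the working variance. The
fourth moment assumed in Theorem 3 of \citet{bg} is not needed.

\begin{theorem}\label{thm:var}
Let $\sigma^2$ have an inverse gamma prior with shape $a$ and scale $b$, and given $\sigma$
let the $\beta_j$ be independent $N(0,nk_n^{-1}\sigma^2(X_n^TX_n)^{-1})$. Under the
conditions of Theorem~\ref{thm:bvm},
\[
\bigl\|\Pi\bigl(\sqrt n(\theta-\theta_0)\in\cdot\,|Y\bigr)
-N(\mu_n,\sigma_0^2\Sigma_n)\bigr\|_{TV}=o_{P_0}(1).
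\]
\end{theorem}

\section{Extension}

Now let the error vectors $\varepsilon_i$ be independent and identically distributed with
mean zero and finite covariance matrix, their coordinates being possibly dependent. Take
$N(0,\sigma^2\Omega)$ as their working law, with $\Omega$ known and positive definite.

\begin{theorem}\label{thm:cor}
Let $\Sigma_n^*=n\sum_{j,l=1}^d\Omega_{jl}\,G_{n,j}^T(X_n^TX_n)^{-1}G_{n,l}$. Under the
conditions of Theorem~\ref{thm:bvm} and the prior \eqref{prior},
\[
\bigl\|\Pi\bigl(\sqrt n(\theta-\theta_0)\in\cdot\,|Y\bigr)
-N(\mu_n,\sigma^2\Sigma_n^*)\bigr\|_{TV}=o_{P_0}(1).
\]
If the true covariance is $\sigma_0^2\Omega$ and the prior is that of
Theorem~\ref{thm:var}, the same holds with $\sigma_0^2$ in place of $\sigma^2$.
\end{theorem}

\begin{remark}
Theorem 4 of \citet{bg} expresses the mean and covariance through Kronecker products with
$\Omega^{1/2}$. Multiplying out the blocks gives $\mu_n$ and $\Sigma_n^*$.
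\end{remark}

\section{Proofs}

Put
\[
Lh=J^{-1}\Gamma(h)=\int_0^1A(t)h(t)\,dt,\qquad r(f)=\psi(f)-\theta_0-L(f-f_0).
\]
By (C1), $|Lh|\lesssim\|h\|_2$. Let $W$ be a standard normal vector in $\Sn$, independent
of the data. Let $\nu_n=N(\hat f,\sigma^2n^{-1}I)$ be the conditional law, given the data,
of
\begin{equation}\label{draw}
f=\hat f+\sigma n^{-1/2}W .
\end{equation}
The symbols $O_P$ and $o_P$ refer to the joint law of all the variables involved.

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
We first discard the prior. The Kullback--Leibler divergence of \eqref{post} from $\nu_n$
is
\begin{equation}\label{kl}
\frac{K_n}2\bigl(c_n^{-1}-1+\log c_n\bigr)+\frac n{2\sigma^2}\|(1-c_n^{-1})\hat f\|_n^2
\le(c_n-1)^2\Bigl(K_n+\frac{n\|Y\|_n^2}{\sigma^2}\Bigr)=O_P\Bigl(\frac{k_n^2}n\Bigr).
\end{equation}
Pinsker's inequality gives
\begin{equation}\label{flat}
\|\Pi(f\in\cdot\,|Y)-\nu_n\|_{TV}=o_P(1),
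\end{equation}
so we may work with the draw \eqref{draw}.

Let $s_n$ be the spline approximation of $f_0$ in Lemma~\ref{lem:spline}(b). Then
\begin{equation}\label{dec}
f-s_n=\pi_n(f_0-s_n)+n^{-1/2}\bigl(\sqrt n\,\pi_n\varepsilon+\sigma W\bigr).
\end{equation}
The first term has $\|\cdot\|_n$-norm at most
$\|f_0-s_n\|_\infty\lesssim k_n^{-m}\ll n^{-1/2}$. The vectors $\sqrt n\,\pi_n\varepsilon$
and $W$ are centered, with covariances $\sigma_0^2I$ and $I$ on $\Sn$. Hence their norms
are $O_P(\sqrt{K_n})$. Their images under $L$ are $O_P(1)$, because
$|Ls|\lesssim\|s\|_n$ on $\Sn$ by Lemma~\ref{lem:spline}(a). Converting norms and adding
$s_n-f_0$ by Lemma~\ref{lem:spline}, we find that $h=f-f_0$ satisfies
\[
Lh=O_P(n^{-1/2}),\qquad \|h\|_2=O_P(k_n^{1/2}n^{-1/2}),\qquad
\|h\|_\HH=O_P(k_n^{3/2}n^{-1/2}).
\]
As $k_n\ll n^{1/4}$, we have $\|h\|_\HH=o_P(1)$ and $\|h\|_2\|h\|_\HH=o_P(n^{-1/2})$. So
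Lemma~\ref{lem:psi} applies with probability tending to one, and
\begin{equation}\label{small}
\|f-f_0\|_\HH=o_P(1),\qquad \|Dr(f)\|=o_P(1),\qquad \sqrt n\,r(f)=o_P(1).
\end{equation}
Let $E_n=\{g\in\Sn:\sqrt n|r(g)|\le\delta_n\}$, where $\delta_n\to0$ so slowly that
$P(f\notin E_n)\to0$. Then $\nu_n(E_n^c)=o_P(1)$ by Markov's inequality, and \eqref{flat}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
\emph{The displacement.} Since $\int AA^T=\sum_jB_j$ is nonsingular, $L$ maps $L^2$ onto
$\R^p$. The image of the polynomials is therefore a dense subspace of $\R^p$, that is, all
of $\R^p$. Choose polynomials that $L$ sends to the unit vectors $e_1,\dots,e_p$, and
replace them by their spline approximations from Lemma~\ref{lem:spline}(b). This gives
linear maps $\tilde M_n:\R^p\to\Sn$, uniformly bounded for $\|\cdot\|_\HH$, with
$L\tilde M_n\to I_p$. For large $n$, the map $M_n=\tilde M_n(L\tilde M_n)^{-1}$ satisfies
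\[
LM_n=I_p,\qquad \|M_nv\|_\HH\le\kappa|v|\quad(v\in\R^p),
\]
with a constant $\kappa$. Define $T:\Sn\to\Sn$ by $T(g)=g+M_nr(g)$. Then
\begin{equation}\label{exact}
\psi(g)-\theta_0=L\bigl(T(g)-f_0\bigr)\qquad\text{for every }g\in\Sn .
\end{equation}
The affine map $g\mapsto\sqrt n\,L(g-f_0)$ sends $\nu_n$ exactly to
$N(\mu_n,\sigma^2\Sigma_n)$. By \eqref{exact}, it sends $\nu_n\circ T^{-1}$ to the law of
$\sqrt n(\psi(f)-\theta_0)$ under $\nu_n$. In view of \eqref{flat}, it remains to prove
\begin{equation}\label{goal}
\|\nu_n\circ T^{-1}-\nu_n\|_{TV}=o_P(1).
\end{equation}

\emph{The change of variables.} By Lemma~\ref{lem:psi} there is an open ball $V\subset\HH$
about $f_0$, not depending on $n$, on which $r$ is $C^1$ and $\|Dr\|\le1/(2\kappa)$. On
$V\cap\Sn$ the map $T$ differs from the identity by a contraction for $\|\cdot\|_\HH$, so
it is injective with invertible derivative. Let $q$ be the density of $\nu_n$ and put
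\[
\Lambda(g)=|\det DT(g)|\,\frac{q(T(g))}{q(g)}\quad\text{on }V\cap\Sn,
\qquad\Lambda(g)=0\quad\text{elsewhere}.
\]
For a Borel set $\mathcal B\subset\Sn$, the change of variables formula gives
\[
\int_{T^{-1}\mathcal B}\Lambda\,d\nu_n=\nu_n\bigl(\mathcal B\cap T(V\cap\Sn)\bigr)
\le\nu_n(\mathcal B).
\]
Thus $\nu_n(T^{-1}\mathcal B)-\nu_n(\mathcal B)\le\int(1-\Lambda)_+\,d\nu_n$. The same
bound holds for the complement of $\mathcal B$, and so
\[
\|\nu_n\circ T^{-1}-\nu_n\|_{TV}\le\int(1-\Lambda)_+\,d\nu_n .
\]
The right side has expectation $\mathrm E(1-\Lambda(f))_+$. By bounded convergence,
\eqref{goal} will follow once $\Lambda(f)\to1$ in probability.

\emph{The two factors.} By \eqref{small}, $f\in V$ with probability tending to one, and
\[
\det DT(f)=\det\bigl(I+M_nDr(f)\bigr)=\det\bigl(I_p+Dr(f)M_n\bigr)=1+o_P(1).
\]
Also $u=\sqrt n\,r(f)/\sigma=o_P(1)$ and $T(f)=\hat f+\sigma n^{-1/2}(W+M_nu)$. Therefore
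\[
\log\frac{q(T(f))}{q(f)}
=-\sum_{l=1}^pu_l\langle W,M_ne_l\rangle_n-\frac12\|M_nu\|_n^2=o_P(1),
\]
since each of the $p$ variables $\langle W,M_ne_l\rangle_n$ is centered normal with
variance $\|M_ne_l\|_n^2\lesssim\kappa^2$. Hence $\Lambda(f)\to1$ in probability.
\end{proof}

The two proofs above use $\sigma$ and $c_n$ only through the bounds
\begin{equation}\label{sig}
\sigma+\sigma^{-1}=O_P(1),\qquad 0\le c_n-1=O_P(k_n/n).
\end{equation}
They therefore apply as written to a random $\sigma$ satisfying \eqref{sig}, if $W$ is
taken independent of $(Y,\sigma)$ and all conditional laws are taken given $(Y,\sigma)$.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Given $\sigma$, the posterior of $f$ is \eqref{post} with $c_n=1+k_n/n$. By conjugacy, a
posterior draw of $\sigma^2$ can be written as
\begin{equation}\label{ig}
\sigma^2=\frac{2b+n\{\|Y-\hat f\|_n^2+\langle\hat f,(1-c_n^{-1})\hat f\rangle_n\}}
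{\chi^2_{nd+2a}},
\end{equation}
with a chi-square variable independent of $Y$. The inner product is $O_P(k_n/n)$.
Decomposition \eqref{dec} without its $W$ term gives $\|\hat f-f_0\|_n=o_P(1)$, so
$\|Y-\hat f\|_n^2=\|\varepsilon\|_n^2+o_P(1)$. By the law of large numbers,
$\|\varepsilon\|_n^2\to d\sigma_0^2$ and $\chi^2_{nd+2a}/n\to d$ in probability. Thus
$\sigma\to\sigma_0$ in probability and \eqref{sig} holds. It follows that
\[
\bigl\|\Pi\bigl(\sqrt n(\theta-\theta_0)\in\cdot\,|Y,\sigma\bigr)
-N(\mu_n,\sigma_0^2\Sigma_n)\bigr\|_{TV}
\le o_P(1)+\|N(0,\sigma^2I_p)-N(0,\sigma_0^2I_p)\|_{TV}=o_P(1).
\]
The left side is at most one, so its expectation tends to zero. Its conditional
expectation given $Y$ bounds the distance in the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cor}]
Redefine $\langle g,h\rangle_n=n^{-1}\sum_ig(x_i)^T\Omega^{-1}h(x_i)$, and define $W$ and
$\nu_n$ through this inner product. The norm $\|\cdot\|_n$ changes by bounded factors. The
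projection $\pi_n$ does not change, because multiplication by $\Omega^{-1}$ maps $\Sn$ onto
itself. The covariance of $\sqrt n\,\pi_n\varepsilon$ stays bounded, since
$n\,\mathrm E\langle\varepsilon,g\rangle_n^2\lesssim\|g\|_n^2$.

For either prior, with the corresponding $c_n$, the posterior density of $f$ given
$\sigma$ is proportional to
\[
\exp\Bigl[-\frac n{2\sigma^2}\bigl\{\|f-\hat f\|_n^2
+(c_n-1)\langle f,\Omega f\rangle_n\bigr\}\Bigr].
\]
So \eqref{post}, and for unknown $\sigma$ also \eqref{ig}, hold with $c_n$ replaced by the
self-adjoint operator $C_n=I+(c_n-1)\Omega$. Its eigenvalues are at least one and equal
$1+O(k_n/n)$. Computing \eqref{kl} in an eigenbasis of $C_n$ again gives $O_P(k_n^2/n)$.
The rest of the proofs of Theorems~\ref{thm:lin} and~\ref{thm:bvm} is unchanged, except
that now $\mathrm{Cov}(\beta_j,\beta_l)=\sigma^2\Omega_{jl}(X_n^TX_n)^{-1}$ under $\nu_n$.
Hence $\sqrt n\,L(f-f_0)$ has the law $N(\mu_n,\sigma^2\Sigma_n^*)$, which proves the first
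assertion. For the second, $\|\varepsilon\|_n^2\to
\mathrm{tr}(\Omega^{-1}\sigma_0^2\Omega)=d\sigma_0^2$ in probability, and the proof of
Theorem~\ref{thm:var} applies.
\end{proof}

\section{Appendix}

The first lemma describes the map $\psi$ near $f_0$. It involves neither the data nor the
splines.

\begin{lemma}\label{lem:psi}
Under (C1) and (C2), the map $r$ is $C^1$ on a neighborhood of $f_0$ in $\HH$, with
$Dr(f_0)=0$. Moreover, as $\|h\|_\HH\to0$,
\[
r(f_0+h)=o(|Lh|)+O(\|h\|_2\|h\|_\HH).
\]
\end{lemma}

\begin{proof}
Write $f=f_0+h$. For $\eta$ near $\theta_0$ let
\[
U(f,\eta)=-\tfrac12\nabla_\eta R_f^2(\eta)
=\int_0^1F_\theta(t,f(t),\eta)^T\{f'(t)-F(t,f(t),\eta)\}\,w(t)\,dt .
\]
The first derivatives of $F$ and $F_\theta$ in $(y,\theta)$ are uniformly continuous on
compact sets, and $\|\cdot\|_\infty\le\|\cdot\|_\HH$. Hence both factors in the integrand
are $C^1$ maps of $(f,\eta)$ into $L^2$, and $U$ is $C^1$. At $(f_0,\theta_0)$ we have
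$U=0$, $D_\eta U=-J$ and
\[
D_fU\,h=\int_0^1\{S_yh+F_\theta^T(h'-F_yh)\}\,w\,dt=\Gamma(h).
\]
The last step is an integration by parts, using $w(0)=w(1)=0$.

As $\|h\|_\HH\to0$, the triangle inequality and uniform continuity give
\[
\sup_{\eta\in\Theta}|R_f(\eta)-R_{f_0}(\eta)|
\lesssim\|h'\|_2+\sup_{t,\eta}|F(t,f(t),\eta)-F(t,f_0(t),\eta)|\to0 .
\]
So $R_{f_0}(\psi(f))\le R_{f_0}(\theta_0)+o(1)$, and (C2) forces $\psi(f)\to\theta_0$. For
$f$ near $f_0$, the minimizer $\psi(f)$ is thus an interior point and solves
$U(f,\eta)=0$. By the implicit function theorem, this equation has a unique solution near
$\theta_0$, which is $C^1$ in $f$ with derivative $J^{-1}\Gamma=L$ at $f_0$. This proves the
first assertion.

For the second, put $\varphi(t,y)=F_\theta(t,y,\theta_0)^T\{f_0'(t)-F(t,y,\theta_0)\}$,
which has two continuous derivatives in $y$. Expanding $\varphi$ to first order and
$F_\theta$ to order zero about $y=f_0(t)$, we get
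\[
U(f,\theta_0)=\int_0^1\{\varphi(t,f)+F_\theta(t,f,\theta_0)^Th'\}\,w\,dt
=\Gamma(h)+O\Bigl(\int_0^1(|h|^2+|h||h'|)\,dt\Bigr).
\]
The last integral is at most $\|h\|_2\|h\|_\HH$. On the other hand, by the continuity of
$D_\eta U$,
\[
U(f,\theta_0)=U(f,\theta_0)-U(f,\psi(f))=(J+o(1))(\psi(f)-\theta_0).
\]
Solving for $\psi(f)-\theta_0$ and using $\Gamma(h)=JLh$ gives the claim.
\end{proof}

The second lemma collects standard facts about splines; for the comparison of norms see
also \citet{zsw}. We quote the following form of Jackson's theorem
\citep[Chapter XII]{deboor}: for $g\in C^m([0,1])$ there is $s_n\in\Sn$ with
$\|g-s_n\|_\infty\le Ck_n^{-m}\|g^{(m)}\|_\infty$, where $C$ depends only on $m$ and $d$.

\begin{lemma}\label{lem:spline}
Let $m\ge2$ and assume \eqref{design}.
\begin{itemize}
\item[(a)] Uniformly over $s\in\Sn$, we have $\|s\|_\HH\lesssim k_n\|s\|_2$ and
$\|s\|_n=(1+o(1))\|s\|_2$.
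\item[(b)] For each $g\in C^m([0,1])$ there are $s_n\in\Sn$ with
$\|g-s_n\|_\infty\lesssim k_n^{-m}$ and $\|g-s_n\|_\HH\lesssim k_n^{1-m}$.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiation is a bounded operator on the finite dimensional space of polynomials of
degree less than $m$ on $[0,1]$. By rescaling, it has norm $O(k_n)$ on an interval of
length $1/k_n$, for the $L^2$ norm and for the supremum norm. Summing the squared $L^2$
bounds over the knot intervals gives $\|s'\|_2\lesssim k_n\|s\|_2$. Integration by parts
and \eqref{design} then give
\[
\bigl|\|s\|_n^2-\|s\|_2^2\bigr|=\Bigl|\int_0^1(Q_n(t)-t)\,2s(t)^Ts'(t)\,dt\Bigr|
\le o(k_n^{-1})\|s\|_2\|s'\|_2\le o(1)\|s\|_2^2 ,
\]
which proves (a).

For (b), take $s_n$ from Jackson's theorem. On a knot interval, let $\tau$ be the Taylor
polynomial of $g$ of degree $m-1$ at the left end point. There $g-\tau=O(k_n^{-m})$ and
$g'-\tau'=O(k_n^{1-m})$. The polynomial $s_n-\tau$ is then $O(k_n^{-m})$, so its derivative
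is $O(k_n^{1-m})$. Hence $\|g'-s_n'\|_\infty\lesssim k_n^{1-m}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhaumik and Ghosal(2015a)]{bg}
Bhaumik, P. and S. Ghosal (2015a). Bayesian two-step estimation in differential equation
models. \emph{Electronic Journal of Statistics} 9, 3124--3154. References to statements and
proofs are to the version of November 2014, arXiv:1411.0793.

\bibitem[Bhaumik and Ghosal(2015b)]{bghigh}
Bhaumik, P. and S. Ghosal (2015b). Bayesian inference for higher order ordinary
differential equation models. arXiv:1505.04242.

\bibitem[Bhaumik and Ghosal(2017)]{bgeff}
Bhaumik, P. and S. Ghosal (2017). Efficient Bayesian estimation and uncertainty
quantification in ordinary differential equation models. \emph{Bernoulli} 23, 3537--3570.

\bibitem[Bhaumik et~al.(2022)]{bsg}
Bhaumik, P., W. Shi and S. Ghosal (2022). Two-step Bayesian methods for generalized
regression driven by partial differential equations. \emph{Bernoulli} 28, 1625--1647.

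\bibitem[Bontemps(2011)]{bontemps}
Bontemps, D. (2011). Bernstein--von Mises theorems for Gaussian regression with increasing
number of regressors. \emph{Annals of Statistics} 39, 2557--2584.

\bibitem[Brunel(2008)]{brunel}
Brunel, N. J.-B. (2008). Parameter estimation of ODE's via nonparametric estimators.
\emph{Electronic Journal of Statistics} 2, 1242--1267.

\bibitem[Castillo and Rousseau(2015)]{cr}
Castillo, I. and J. Rousseau (2015). A Bernstein--von Mises theorem for smooth functionals
in semiparametric models. \emph{Annals of Statistics} 43, 2353--2383.

\bibitem[Davydov(2016)]{davydov}
Davydov, Yu. (2016). On distance in total variation between image measures.
arXiv:1611.03009.

\bibitem[Davydov et~al.(1998)]{dls}
Davydov, Yu., M. A. Lifshits and N. V. Smorodina (1998). \emph{Local Properties of
Distributions of Stochastic Functionals}. American Mathematical Society.

\bibitem[de~Boor(1978)]{deboor}
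de Boor, C. (1978). \emph{A Practical Guide to Splines}. Springer.

\bibitem[Gugushvili and Klaassen(2012)]{gk}
Gugushvili, S. and C. A. J. Klaassen (2012). $\sqrt n$-consistent parameter estimation for
systems of ordinary differential equations: bypassing numerical integration via smoothing.
\emph{Bernoulli} 18, 1061--1098.

\bibitem[Kosov and Zhukova(2026)]{kz}
Kosov, E. and A. Zhukova (2026). Estimates of the total variation distance between laws of
Sobolev mappings on Gaussian spaces. arXiv:2607.25645.

\bibitem[Ramer(1974)]{ramer}
Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{Journal of
Functional Analysis} 15, 166--187.

\bibitem[Rosa(2026)]{rosa}
Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method.
arXiv:2609.37939.

\bibitem[Varah(1982)]{varah}
Varah, J. M. (1982). A spline least squares method for numerical parameter estimation in
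differential equations. \emph{SIAM Journal on Scientific and Statistical Computing} 3,
28--46.

\bibitem[Zhou et~al.(1998)]{zsw}
Zhou, S., X. Shen and D. A. Wolfe (1998). Local asymptotics for regression splines and
confidence regions. \emph{Annals of Statistics} 26, 1760--1782.

\end{thebibliography}
\end{document}
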